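# Minimum description length segmentation is consistent on average for all correctly specified ergodic models exactly when a break costs log n + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract:** A time series consists of a fixed, unknown number of independent stationary ergodic pieces and is segmented by minimum description length (MDL). Each segment is coded by the marginal likelihood of one of countably many models. These are single laws or families with mutually singular atomless priors. Suppose that the laws of the pieces are drawn from these models and the break-points are placed uniformly. No smoothness, compactness, moment or mixing condition is imposed, and the search has no minimum segment length and no bound on the number of breaks. If each break is charged $\log n+O(1)$, the number of breaks and the models are selected correctly with probability tending to one. The location errors are $O_p(1)$ and asymptotically maximize a likelihood ratio formed from the true laws. Every other charge per break fails for some class of at most three laws. No averaging over locations is needed for at most one break, placed away from the ends, and none over parameters for a countable class of laws. Neither average can be dropped in general. For consistency, both can be dropped under uniform mixing and a local condition on the priors. Applications to ARMA, GARCH and state space models are given.

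**AMS 2000 subject classifications:** Primary 62M10; secondary 62B10, 62F15, 60G10.

**Keywords and phrases:** Ergodic processes, marginal likelihood, minimum description length, multiple change points, posterior consistency.

## 1. Introduction

A non-stationary time series can often be described by cutting it into stationary pieces. Davis, Lee and Rodriguez-Yam [8, 9] choose the cuts by minimizing a description length. It adds the negative log-likelihoods of the segments, a cost for the model of each segment, and $\log n$ for each break-point. Davis and Yau [10] proved weak and strong consistency for finite classes of smooth parametric models. They assume compact parameter sets and moment conditions, and they restrict the search to segments of length proportional to $n$.

The procedure itself needs only a likelihood, so one may ask whether stationarity and ergodicity are enough for it to work. One may also ask whether the charge $\log n$, which comes from coding an integer, has a statistical justification. In regular models many penalties are consistent, and the existing theory does not single it out.

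Consistency of MDL for autoregressions is studied in [7], and penalized quasi-likelihood for causal processes in [1]. Limit laws for the locations are obtained in [18, 21] under regularity and weak dependence conditions. Penalized searches without a minimum segment length are treated in [25] for Gaussian errors, and marginal likelihood segmentation in [13] for independent data. For one break, [4] obtains an $O_p(1)$ error under polynomial decay of correlations. For arbitrary ergodic pieces, Khaleghi and Ryabko [17] locate a *known* number of breaks with error $o(n)$. As they explain, a theorem of Ryabko [23] rules out estimating that number consistently for all ergodic laws at once.

In this paper we answer both questions for correctly specified models. Segments are coded by marginal likelihoods, the pieces are independent, and the number of breaks is fixed. Probabilities are averaged over the priors and over the break-points. Apart from ergodicity and the existence of densities, we require only that different models do not overlap and that a fitted break changes the law.

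* A charge of $\log n+O(1)$ per break is consistent for every such model class, with $O_p(1)$ location errors (Theorem 1).
* The locations are asymptotically determined by the same likelihood ratios as when the laws are known (Theorem 2).
* If the charge differs from $\log n$ by an unbounded amount, in either direction, consistency fails for a class of at most three laws (Theorem 3).
* Neither average can be removed in general (Theorem 4). Under uniform mixing and a local condition on the priors, consistency holds at fixed parameters and fixed break fractions (Theorem 5).

All convergence is in probability. The results do not contain the almost sure or the quasi-likelihood statements of [10].

The reason for the value $\log n$ is that two inequalities meet there. An extra break has only $n$ positions, so it cannot save much more than $\log n$ by chance. Conversely, a stationary model that absorbs a true break must spread its probability over all translates of that break, so it must pay at least $\log n$. The ergodic theorem supplies a diverging margin in both comparisons, but the margin may diverge arbitrarily slowly.

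The first inequality is the change of measure familiar from Barron and Cover [2]. The second is a counting argument in the spirit of Kac [16]. Averaging over the prior to avoid regularity conditions goes back to Doob [11]. Merhav [19] identified $\log n$ per break as an unavoidable coding redundancy, which is a different question from consistency.

Section 2 defines the criterion and Section 3 gives the main results. Section 4 applies them to particular models. The supporting propositions and lemmas are proved in Appendix A.

## 2. Setting and assumptions

Observations take values in a standard Borel space $\mathbb X$ with a $\sigma$-finite measure $\nu$. We write $x_s^t=(x_s,\dots,x_t)$. A *law* $\theta$ is a stationary ergodic distribution $P_\theta$ on $\mathbb X^{\mathbb Z}$ under which every $X_1^\ell$ has a density $p_\theta$ with respect to $\nu^\ell$.

Fix cylinder sets $C_1,C_2,\dots$ whose probabilities determine any stationary distribution. We identify $\theta$ with the vector $(P_\theta(C_i))_{i\ge1}$ and use the metric $\varrho(u,v)=\sum_i2^{-i}|u_i-v_i|$ on such vectors. Densities are taken jointly measurable in $(\theta,x)$.

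A *model* $a$ is a probability distribution $\pi_a$ on laws. It is *simple* if $\pi_a$ is a point mass and *diffuse* if $\pi_a$ has no atoms. Put
$$Q_a=\int P_\theta\,\pi_a(d\theta),\qquad q_a=\int p_\theta\,\pi_a(d\theta).$$
Each model in the class $\mathcal M$ has a weight $w_a>0$, and $-\log w_a$ is the cost of naming it.

**Assumption 1.** The class $\mathcal M$ is finite or countable, and $\sum_aw_a<\infty$. Every model is simple or diffuse, and the $\pi_a$ are mutually singular.

Nested parametric families are allowed when the smaller family has prior probability zero in the larger one.

A *candidate* $(\sigma,\zeta)$ consists of a set $\sigma=\{\sigma_1<\dots<\sigma_k\}\subset\{1,\dots,n-1\}$, possibly empty, and an admissible list $\zeta\in\mathcal M^{k+1}$. *Admissible* means that no simple model occurs twice in a row. With $\sigma_0=0$ and $\sigma_{k+1}=n$, define
$$\mathrm{MDL}(\sigma,\zeta)=\beta_n(k)-\sum_{j=1}^{k+1}\log w_{\zeta_j}-\sum_{j=1}^{k+1}\log q_{\zeta_j}\big(Y_{\sigma_{j-1}+1}^{\sigma_j}\big).\tag{2.1}$$
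The estimator $(\hat\tau,\hat\xi)$ minimizes (2.1) over all candidates, and $\hat m=|\hat\tau|$.

The term $-\log q_a$ is Rissanen's stochastic complexity [22]. For a smooth model with $d$ parameters and a segment of length $\ell$, its Laplace approximation is $-\max_\theta\log p_\theta+\frac d2\log\ell$, the segment cost used in [8, 9]. The distribution $\Pi_n\propto e^{-\mathrm{MDL}}$ on candidates is the posterior of a Bayesian change-point model of the kind studied in [3].

**Assumption 2.** There is a constant $C_0$ such that $|\beta_n(k)-k\log n|\le C_0(k+1)$ for $0\le k<n$.

This covers the penalty $\log k+(k+1)\log n$ of [10], after subtracting the constant $\log n$ and reading $\log0$ as $0$.

We now describe the data. Fix $m\ge0$ and an admissible $\xi\in\mathcal M^{m+1}$. Given laws $\theta_1,\dots,\theta_{m+1}$, let $\{X_{t,j}\}_{t\in\mathbb Z}$ be independent processes with these laws. Given break-points $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, we observe
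$$Y_t=X_{t,j},\qquad \tau_{j-1}<t\le\tau_j.$$
Let $\mathcal T_n$ be the set of all configurations $\tau=(\tau_1,\dots,\tau_m)$. Let $\mathcal T_n(\epsilon)$ consist of those whose segments all have length at least $\epsilon n$.

**Assumption 3.** The laws $\theta_j\sim\pi_{\xi_j}$ are independent, and one of the following holds.

A) $\tau$ is uniform on $\mathcal T_n$ and independent of the laws and the pieces.

B) $m\le1$, and $\tau\in\mathcal T_n(\epsilon)$ is non-random, for a fixed $\epsilon>0$.

By Assumption 1 and admissibility, $\theta_j\ne\theta_{j+1}$ almost surely.

**Remark 1.** Let $e_n(\theta,\tau)$ be an error probability at given laws and break-points. It tends to zero under Assumption 3A exactly when it tends to zero uniformly outside a set of $(\theta,\tau)$ of vanishing measure. If the true models are simple, the laws are fixed and only the locations are averaged. □

The next assumption replaces Assumption 3 in Theorem 5 and is not used before it. Let $\alpha_\theta(\cdot)$ denote the strong mixing coefficients of $P_\theta$.

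**Assumption 4.** The laws are fixed, with $\theta_j\ne\theta_{j+1}$, and $\tau\in\mathcal T_n(\epsilon)$ is non-random, for a fixed $\epsilon>0$.

A) $\sup_\theta\alpha_\theta(k)$ decays faster than every power of $k$. The supremum is over a set of laws that carries every $\pi_a$ and contains the $\theta_j$.

B) For each $j$, either $\pi_{\xi_j}$ is the point mass at $\theta_j$, in which case we put $d_j=0$, or the following holds. There are $d_j>0$ and a bounded vector-valued function $g_j$ of finitely many coordinates such that, with $\rho_j(\theta)=|E_\theta g_j-E_{\theta_j}g_j|$,
$$\pi_{\xi_j}(\rho_j\le r)=O(r^{d_j}),\qquad \sum_{a\ne\xi_j}w_a\pi_a(\rho_j\le r)=o(r^{d_j})\qquad(r\to0),\tag{2.2}$$
and, under $P_{\theta_j}$,
$$-\log q_{\xi_j}(X_1^\ell)\le-\log p_{\theta_j}(X_1^\ell)+\tfrac{d_j}2\log\ell+O_p(1).\tag{2.3}$$

These are prior mass and testing conditions of the type used in [14].

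## 3. Main results

We first prove consistency and find the limit of the location estimates. We then show that the penalty cannot be changed, and finally examine the two averages.

By absorbing a constant into $\beta_n$, we may suppose in the consistency proofs that $\sum_aw_a=1$. Put $\pi=\sum_aw_a\pi_a$ and $Q=\sum_aw_aQ_a$. Let $Q_{\sigma,\zeta}$ be the distribution on $\mathbb X^n$ under which the segments of $\sigma$ are independent with distributions $Q_{\zeta_j}$. Define $Q_\sigma$ in the same way, with $Q$ on every segment. With $w_\zeta=\prod_jw_{\zeta_j}$, we have $\sum_\zeta w_\zeta Q_{\sigma,\zeta}\le Q_\sigma$.

For a set $\mathcal C$ of candidates, let
$$W(\mathcal C)=\sum_{(\sigma,\zeta)\in\mathcal C}\exp\{\mathrm{MDL}(\tau,\xi)-\mathrm{MDL}(\sigma,\zeta)\}.$$
Under Assumption 3 and given $\tau$, the data have distribution $Q_{\tau,\xi}$. Hence, for every measurable $A\subset\mathbb X^n$, Assumption 2 gives
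$$E_\tau\big[1_A(Y)\,W(\mathcal C)\big]\le Cn^m\sum_{(\sigma,\zeta)\in\mathcal C}(c/n)^{|\sigma|}\,w_\zeta\,Q_{\sigma,\zeta}(A),\tag{3.1}$$
where $c=e^{C_0}$. Here and below, $C$ denotes constants that do not depend on $n$ or $\tau$. We call $(c/n)^{|\sigma|}$ the *weight* of $\sigma$. For any $i\geq 0$ prescribed points,
$$\text{the sets }\sigma\text{ containing them have total weight at most }e^c(c/n)^i.\tag{3.2}$$

The main device is an event that marks a single time point near a break. Let $f:\mathbb X^h\to\mathbb R$ be bounded and let $K_0\ge1$ be an integer. For a sequence $y$, define a walk by $V_0=0$ and $V_t-V_{t-1}=f(y_t^{t+h-1})$. We call $t$ an *$(l,r)$-marker* for $f$ if
$$V_{t-i}-V_t\ge(i-K_0)_+\quad(1\le i\le l),\qquad V_{t+i}-V_t>(i-K_0)_+\quad(1\le i\le r).$$
Denote this event by $S^f_t(l,r)$. It depends only on $y_{t-l+1}^{t+r+h-1}$. Given $\epsilon$, we always put $R=[\epsilon n/3]$.

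**Lemma 1.** *Suppose that Assumption 1 holds and that the laws are as in Assumption 3 or 4. Let $\epsilon,\gamma>0$. There are $h$, $K_0$ and a finite set $\mathcal F$ of bounded functions on $\mathbb X^h$ such that, for large $n$ and all $\tau\in\mathcal T_n(\epsilon)$, the event*
$$A_\tau=\bigcap_{j=1}^m\ \bigcup_{f\in\mathcal F}\ \bigcup_{|t-\tau_j|\le K_0}S^f_t(R,R)$$
*has probability at least $1-\gamma$ given $\tau$.*

The next lemma shows that a stationary model has difficulty producing a marker at a prescribed place.

**Lemma 2.** *For each $f$ and $K_0$ there is a sequence $\delta(K)\to0$ with the following property. If $K\ge2K_0$, $R\ge4K$ and $R+h\le t\le n-R-h$, then*
$$\sum_{\sigma:\ \mathrm{dist}(t,\sigma)\ge K+h}(c/n)^{|\sigma|}\,Q_\sigma\big(S^f_t(R,R)\big)\le 2e^c\Big(\frac1R+\frac cn+\frac{c^2R}{n^2}\Big)\delta(K).$$

Here the distance to the empty set is infinite. Put $D(\tau,\sigma)=\max_{1\le j\le m}\mathrm{dist}(\tau_j,\sigma)$, with $D=0$ if $m=0$. We divide the candidates into three sets:
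$$\mathcal G_K=\{D\le K,\ |\sigma|=m,\ \zeta=\xi\},\qquad \mathcal C'_K=\{D>K\},\qquad \mathcal C''_K=\{D\le K\}\setminus\mathcal G_K.$$
Candidates in $\mathcal C'_K$ miss a break. Those in $\mathcal C''_K$ have a superfluous break or a wrong model.

**Proposition 1.** *Under Assumptions 1–3, for every $x>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(W(\mathcal C'_K)>x\big)=0.$$

**Proposition 2.** *Under Assumptions 1–3, $W(\mathcal C''_K)\to0$ in probability for every fixed $K$.*

**Theorem 1.** *Under Assumptions 1–3,*
$$P(\hat m=m,\ \hat\xi=\xi)\to1,\qquad \max_{1\le j\le m}|\hat\tau_j-\tau_j|=O_p(1).$$
*Moreover, for every $x>0$, $\lim_K\limsup_nP\big(\Pi_n(\mathcal G_K)<1-x\big)=0$.*

*Proof.* Put $W_K=W(\mathcal C'_K)+W(\mathcal C''_K)$. Propositions 1 and 2 give
$$\lim_{K\to\infty}\limsup_{n\to\infty}P(W_K>x)=0\qquad(x>0).\tag{3.3}$$
We have $1-\Pi_n(\mathcal G_K)\le W_K$. If $W_K<1$, every candidate outside $\mathcal G_K$ has a larger description length than $(\tau,\xi)$, so the minimizer lies in $\mathcal G_K$. With probability tending to one the true breaks are more than $2K$ apart. On that event, membership of $\mathcal G_K$ gives $|\hat\tau_j-\tau_j|\le K$ for every $j$. □

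To describe the location errors, join the two pieces at the $j$-th break. Put $Z_t=X_{\tau_j+t,j}$ for $t\le0$ and $Z_t=X_{\tau_j+t,j+1}$ for $t>0$. For $s\in\mathbb Z$, define
$$\Lambda_j(s)=\lim_{b\to\infty}\frac{p_{\theta_j}(Z_{-b}^{s})\,p_{\theta_{j+1}}(Z_{s+1}^{b})}{p_{\theta_j}(Z_{-b}^{0})\,p_{\theta_{j+1}}(Z_{1}^{b})}.$$
The ratio is a nonnegative supermartingale in $b>|s|$, so the limit exists almost surely. It involves only the two true laws, and its distribution does not depend on $n$ or $\tau$. For independent observations, $\log\Lambda_j$ is the two-sided random walk of Hinkley [15].

**Theorem 2.** *Let Assumptions 1–3 hold with $m\ge1$. Then $\sum_u\Lambda_j(u)<\infty$ almost surely, and*
$$\sum_{s\in\mathbb Z^m}\Big|\Pi_n(\tau+s,\xi)-\prod_{j=1}^m\frac{\Lambda_j(s_j)}{\sum_u\Lambda_j(u)}\Big|\xrightarrow{P}0,\tag{3.4}$$
*where $\Pi_n(\tau+s,\xi)=0$ if $\tau+s\notin\mathcal T_n$. With probability tending to one, $\hat\tau_j-\tau_j$ maximizes $\Lambda_j$ for every $j$. If that maximizer is almost surely unique, $\hat\tau_j-\tau_j$ converges to it in distribution.*

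*Proof.* Fix $K$ and $\epsilon$. We first show that, uniformly in $\tau\in\mathcal T_n(\epsilon)$,
$$\sum_{s\in\{-K,\dots,K\}^m}\Big|\Pi_n(\tau+s,\xi\mid\mathcal G_K)-\prod_{j=1}^m\frac{\Lambda_j(s_j)}{\sum_{|u|\le K}\Lambda_j(u)}\Big|\xrightarrow{P}0.\tag{3.5}$$

Let $U$ be uniform on $\{-K,\dots,K\}^m$ and independent of everything else. Let $\tilde Y$ be the series built from the same pieces with breaks at $\tau+U$. Let $\tilde Z^{(j)}_t$ equal $X_{\tau_j+t,j}$ for $t\le U_j$ and $X_{\tau_j+t,j+1}$ otherwise. Consider the three conditional probabilities
$$\begin{aligned}
\phi_{j,b}(u)&=P(U_j=u\mid\tilde Z^{(j)}_t,\ |t|\le b),\\
\psi_j(u)&=P(U_j=u\mid\tilde Y,U_1,\dots,U_{j-1}),\\
\phi_j(u)&=P(U_j=u\mid\tilde Z^{(j)}).
\end{aligned}$$
The other shifts and the pieces other than $j,j+1$ are independent of $(U_j,\tilde Z^{(j)})$. They may therefore be added to the conditioning in $\phi_j$. Together with $\tilde Z^{(j)}$ they determine $\tilde Y$. For fixed $b$ and large $n$, the three conditioning $\sigma$-fields are then increasing, so
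$$\|\psi_j(u)-\phi_{j,b}(u)\|_2\le\|\phi_j(u)-\phi_{j,b}(u)\|_2.$$
The right side does not depend on $n$ or $\tau$. It tends to zero as $b\to\infty$ by martingale convergence.

Factor $P(U=s\mid\tilde Y)$ by the chain rule and replace one factor at a time, starting with the last. Since $\phi_{j,b}$ is a function of $\tilde Y$, this gives
$$E\sum_s\Big|P(U=s\mid\tilde Y)-\prod_j\phi_{j,b}(s_j)\Big|\le\sum_{j,u}E|\psi_j(u)-\phi_{j,b}(u)|.$$
Letting $n\to\infty$ and then $b\to\infty$, we obtain
$$E\sum_s\Big|P(U=s\mid\tilde Y)-\prod_j\phi_j(s_j)\Big|\to0.$$

By the ergodic theorem, $\theta_j$ and $\theta_{j+1}$ are almost surely functions of the two tails of $\tilde Z^{(j)}$. Hence
$$\phi_j(u)=\lim_{b\to\infty}P(U_j=u\mid\theta_j,\theta_{j+1},\tilde Z_t^{(j)},\ |t|\le b).$$
On $\{U=0\}$, Bayes' formula identifies this limit as $\Lambda_j(u)/\sum_{|v|\le K}\Lambda_j(v)$. On the same event, $P(U=s\mid\tilde Y)=\Pi_n(\tau+s,\xi\mid\mathcal G_K)$. Conditioning on this event, which has fixed positive probability, proves (3.5).

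Now apply (3.5), with $K_1>K$ in place of $K$, to a series with one central break and models $(\xi_j,\xi_{j+1})$. Since $\Lambda_j(0)=1$, the sum $\sum_{K<|u|\le K_1}\Lambda_j(u)$ differs by $o_p(1)$ from a part of the sum $W_K$. Therefore
$$P\Big(\sum_{K<|u|\le K_1}\Lambda_j(u)>2x\Big)\le\limsup_nP(W_K>x).$$
Let $K_1\to\infty$ and then $K\to\infty$. By (3.3), $\Lambda_j$ is summable almost surely. Together with (3.3) and (3.5), this proves (3.4).

Finally, a positive gap separates the maximum of the normalized $\Lambda_j$ from all its smaller values. The distribution of this gap does not depend on $n$. The estimator is a mode of $\Pi_n$, so the remaining assertions follow from (3.4). □

The converse needs two constructions. The first is an ergodic sequence that occasionally writes out prescribed words.

**Lemma 3.** *For any finite 0–1 words $v_1,v_2,\dots$ there is a stationary ergodic 0–1 sequence under which a word occurring at $i$ positions of $v_k$ has probability at least $i\,2^{-k}/|v_k|$.*

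For the second, a *clock* with period $N\ge2$ and slip probability $\eta\in(0,1)$ is the stationary 0–1 renewal sequence whose gaps between successive ones are $N$ (*short*) with probability $1-\eta$ and $N+1$ (*long*) with probability $\eta$. For a stationary distribution with probability function $p$, the gain from cutting a word $x=x_1^n$ at $s$ is
$$\Gamma(x,s)=\frac{p(x_1^s)\,p(x_{s+1}^n)}{p(x_1^n)}.$$

**Lemma 4.** *i) For a clock, a word with a long gap starting at $t$ has $\Gamma(x,t+1)=1/\{\eta(N+\eta)\}$. A word that contains a one, begins and ends with fewer than $N$ zeros, and has $i$ short and $i'$ long gaps has probability $(1-\eta)^i\eta^{i'}/(N+\eta)$.*

*ii) Let $1=M_0<M_1<\cdots$ be integers and let $N_k=4^kM_{k-1}$. Let $X^{(1)},X^{(2)},\dots$ be independent, where $X^{(k)}$ is a clock of period $N_k$ or a finite mixture of such clocks. Then $X_t=(X^{(k)}_t)_{k\ge1}$ takes values in a countable set, and $X$ is mixing if every component is a clock.*

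*For $n\le M_k$, the components after the $k$-th vanish on $[1,n]$ with probability at least $1-4^{-k}$. On this event, for all $s$,*
$$\Gamma(X,s)\ge c_k\,\Gamma_k(X^{(k)},s).$$
*Here $\Gamma_k$ is the gain of the $k$-th component, and $c_k>0$ depends only on the distributions of the first $k-1$ components.*

**Theorem 3.** *Let $\beta_n(k)=k\beta_n$.*

*i) If $\limsup(\beta_n-\log n)=\infty$, there is a class of three simple models, and a series with one break between two of them, such that along a subsequence $\hat m=0$ almost surely, wherever the break is placed.*

*ii) If $\liminf(\beta_n-\log n)=-\infty$, there is a class of two simple models, and a series without breaks from one of them, such that $P(\hat m\ge1)\to1$ along a subsequence.*

*Consequently, $\hat m$ is consistent for all classes and data satisfying Assumptions 1 and 3 if and only if $\beta_n=\log n+O(1)$.*

*Proof.* In both examples all weights equal one.

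i) Choose increasing $n_k$ with $\beta_{n_k}>\log n_k+(k+1)\log2$. The first two laws are iid uniform on $[0,1)$ and on $[1,2)$. The third is the sequence of Lemma 3 for the words $v_k=0^{n_k}1^{n_k}$, plus independent iid noise that is uniform on $[0,1)$. All Lebesgue densities are at most one. A candidate with a break therefore costs at least $\beta_{n_k}$ when $n=n_k$.

Let the data switch from the first law to the second. Their integer parts form a subword of $v_k$. The third law with no break thus costs at most $\log(2^{k+1}n_k)<\beta_{n_k}$.

ii) We build $X$ as in Lemma 4, with $M_k=n_k$. Given the first $k-1$ clocks and $n_{k-1}$, the numbers $N_k$ and $c_k$ are fixed. By hypothesis we can choose $n_k\ge2kN_k$ with
$$e^{\beta_{n_k}}<\frac{2^{-k-2}c_k\,n_k}{kN_k^2}.\tag{3.6}$$
Give the $k$-th clock the slip probability $\eta_k=kN_k/n_k$.

The first law, with probability function $p$, is that of $(0,X_t)$. The second, with probability function $p'$, is that of $(\chi_t,X_t)$. Here $\chi$ is independent of $X$ and is given by Lemma 3 for $v_k=0^{2n_k-1}1$. The second law is ergodic because $X$ is mixing. On words of length at most $n_k$ generated by the first law,
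$$2^{-k-1}p\le p'\le p.$$

Let the data follow the first law, with $n=n_k$. The probability that the $k$-th clock has no complete long gap in $[1,n]$ is at most
$$(1-\eta_k)^{n/(N_k+1)-2}\le4e^{-k/2}.$$
By Lemma 4, with probability tending to one there is an $s$ with $\Gamma(X,s)\ge c_kn_k/(2kN_k^2)$. Then (3.6) gives
$$e^{-\beta_n}p(Y_1^s)\,p'(Y_{s+1}^n)>p(Y_1^n)\ge p'(Y_1^n).$$
So a candidate with one break beats both candidates without a break.

The last assertion follows from i), ii) and Theorem 1. □

Doob's theorem [11] gives consistency at almost every parameter. One might expect the same here, and also consistency at every fixed vector of break fractions. Both statements are false.

**Theorem 4.** *Let Assumption 2 hold.*

*i) Let $m\ge2$ and $0<\lambda_1<\dots<\lambda_m<1$. There is a class of three simple models, and iid pieces from it, such that for $\tau_j=[n\lambda_j]$ we have $\hat m\le1$ almost surely for all large $n$ of the form $4^k$.*

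*ii) There is a class with one diffuse model such that, for data without breaks, $\limsup_nP_\theta(\hat m\ge1)>0$ for $\pi$-almost every $\theta$.*

*Proof.* i) Use the class in the proof of Theorem 3 i), and let the pieces alternate between the two uniform laws. Take for $v_k$ the word of integer parts of the data when $n=4^k$. The third law with no break costs at most
$$\log(2^kn)+O(1)=\tfrac32\log n+O(1).$$
For large $n$, every candidate with two or more breaks costs at least $2\log n-3C_0$.

ii) Use Lemma 4 with $M_k=N_k4^{2J_k}$, where the integers $J_k\ge2$ are chosen below. Under the prior, the $k$-th clock has slip probability $4^{-i_k}$, where the $i_k$ are independent and uniform on $\{1,\dots,2J_k\}$. This model is diffuse. Its marginal likelihood is a product of factors $q^{(k)}$, each a finite mixture of clocks.

Almost surely, $2\le i_k\le J_k$ for infinitely many $k$. For such a $k$, write $i,N,J$ for $i_k,N_k,J_k$, and take $n=4^iN$. Consider the event that

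* the first one of $X^{(k)}$ occurs by time $N$;
* exactly one of the next $4^i$ gaps is long;
* this long gap is among the first $4^i/2$.

Its probability is at least $1/(4e)$. On it, the observed word $x$ of the $k$-th clock has one long gap and between $4^i/2$ and $4^i$ short gaps. It begins and ends with fewer than $N$ zeros. By Lemma 4 i), with an absolute constant $C$,
$$q^{(k)}(x)\le\frac1{2JN}\sum_{i'\ge1}4^{-i'}\exp(-4^{i-i'}/2)\le\frac C{Jn}.$$

Cut $x$ one step after the start of the long gap. Neither part has a long gap, and both begin and end with fewer than $N$ zeros. Keeping only the indices $i'>J$ shows that each part has $q^{(k)}$-probability at least
$$\frac12\cdot\frac34\cdot\frac1{N+1}\ge\frac1{4N}.$$
If the later clocks vanish on $[1,n]$, the gain of the marginal likelihood is therefore at least $c_kJ_kn/(16CN_k^2)$.

Neither $c_k$ nor $N_k$ depends on $J_k$, so we can choose $J_k$ to make this gain at least $kn$. Since $\beta_n(1)-\beta_n(0)\le\log n+3C_0$, the cut lowers the description length for large $k$. This happens with probability at least $(1-4^{-k})/(4e)$. □

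Both examples rely on laws with extremely slow mixing. Under Assumption 4 neither difficulty arises.

**Proposition 3.** *The conclusions of Propositions 1 and 2 hold under Assumptions 1, 2 and 4.*

**Theorem 5.** *Under Assumptions 1, 2 and 4, the conclusions of Theorem 1 hold at the given laws, for any fixed $m$ and every sequence $\tau\in\mathcal T_n(\epsilon)$.*

*Proof.* Proposition 3 gives (3.3), and the proof of Theorem 1 applies. □

**Remark 2.** Other segment codes can be used. Suppose that $q_a$ in (2.1) is replaced by a function $\tilde q_a\le Cq_a$, with one constant for all models and words. Each $e^{-\mathrm{MDL}(\sigma,\zeta)}$ then grows by at most the factor $C^{|\sigma|+1}$, which only changes the constants in (3.1). Theorem 1 therefore remains true if $q_{\xi_j}(X_1^\ell)/\tilde q_{\xi_j}(X_1^\ell)=O_p(1)$ under $Q_{\xi_j}$ for each $j$. Theorem 5 remains true if (2.3) holds with $\tilde q_{\xi_j}$ for each $j$. □

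## 4. Applications

Theorems 1 and 2 require only that Assumption 1 be checked. Throughout this section the penalty satisfies Assumption 2. In Sections 4.1–4.3 the data follow Assumption 3.

### 4.1. Independent observations and countable classes

Any atomless prior on densities defines a diffuse model of iid laws, so nonparametric priors are covered.

Any countable set of distinct laws, with summable weights, also satisfies Assumption 1. In this case Theorems 1 and 2 hold at every choice of laws from the set with distinct neighbours. An example is the set of all computable stationary ergodic laws on a finite alphabet. A single criterion thus counts uniformly placed breaks consistently for all of these laws, although by [17, 23] no method works for all ergodic laws.

### 4.2. ARMA processes

Let the innovations be $\varsigma Z_t$ with $\varsigma>0$, where the $Z_t$ are iid with a given Lebesgue density and $E\log^+|Z_t|<\infty$. For each $(p,q)$, take a prior with a density for $\varsigma$ and the coefficients on the whole causal and invertible region. Let $w_{p,q}=(p+1)^{-2}(q+1)^{-2}$.

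Each process is ergodic and has finite-dimensional densities. The conditional distribution of $X_t$ given its past is a translate of the distribution of $\varsigma Z_t$. It determines $\varsigma$ and the innovations, and hence the transfer function. Under each prior, the two polynomials are almost surely coprime and of full degree. The models are therefore diffuse and mutually singular.

Theorems 1 and 2 thus apply with unbounded orders, roots arbitrarily close to the unit circle, and possibly infinite variance.

### 4.3. GARCH and state space models

Fix an innovation density with mean zero and variance one. For each GARCH order, take a prior with a density on the region of strict stationarity. The processes are ergodic [6]. Their laws determine the minimal orders and the coefficients [5], so Assumption 1 holds. No moment of the observations is needed. For comparison, the weak consistency result in [10] assumes $4+\delta$ moments, but it allows an unknown innovation law and fixed parameters.

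Next let $\{\alpha_t\}$ be a stationary Gaussian autoregression. Given this process, let the observations be independent and either $N(0,e^{\alpha_t})$ or Poisson with mean $e^{\alpha_t}$. Models of these types are fitted in [9]. They are ergodic, and the first and second moments of $\{|X_t|\}$ determine the mean and autocovariances of $\{\alpha_t\}$. Priors with densities, one for each order, again satisfy Assumption 1. No analysis of the likelihood is required.

### 4.4. Gaussian autoregressions at fixed parameters

For each $p\le p_{\max}$, let $\Theta_p$ be a compact set of causal, zero-mean Gaussian AR($p$) parameters with positive innovation variance. Code a segment $y$ of length $\ell$ as in [8], using the exact likelihood:
$$-\log\tilde q_p(y)=-\max_{\theta\in\Theta_p}\log p_\theta(y)+\frac{p+1}2\log\ell.$$

**Proposition 4.** *Let the pieces be independent, with fixed parameters $\theta_j\in\Theta_{p_j}$ of exact order $p_j$. Suppose that consecutive laws differ and that $\tau\in\mathcal T_n(\epsilon)$ for a fixed $\epsilon>0$. Then the minimizer over all segmentations has the correct number of breaks and the correct orders with probability tending to one, and $\hat\tau_j-\tau_j=O_p(1)$.*

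*Proof.* Let $\pi_p$ be uniform on a compact neighbourhood of $\Theta_p$ in the same parameter region. The spectral densities are uniformly analytic and bounded away from zero, so Assumption 4A holds [12, Section 2.1].

Take for $g_j$ the vector with entries $\cos X_1$ and $\cos(X_1+X_{1+i})$, $1\le i\le p_{\max}$. Its mean determines the autocovariances up to lag $p_{\max}$ smoothly. The Yule–Walker equations then give $|\theta-\theta_j|\le C\rho_j(\theta)$, where coefficient vectors are padded with zeros. Hence (2.2) holds with $d_j=p_j+1$. Also (2.3) holds for $\tilde q_{p_j}$ by definition.

By Remark 2, it remains to prove $\tilde q_p\le Cq_p$. The Hessian of $\log p_\theta(y)$ is $O(\ell+|y|^2)$. Let $\theta^*$ stay a fixed distance inside the support of the prior. Jensen's inequality on a ball about $\theta^*$ with radius of order $(\ell+|y|^2)^{-1/2}$ gives
$$q_p(y)\ge C^{-1}(\ell+|y|^2)^{-(p+1)/2}\,p_{\theta^*}(y).$$
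If $|y|^2\le C_1\ell$, take $\theta^*$ to be the maximizer over $\Theta_p$. Otherwise, multiply the variance of that maximizer by a fixed factor slightly above one. For $C_1$ large, this raises the log-likelihood by at least a constant multiple of $|y|^2$, which absorbs the polynomial factor. □

## Appendix A: Proofs of propositions and lemmas

*Proof of Lemma 1.* Since $\theta_j\ne\theta_{j+1}$, some cylinder $C_i$ has different probabilities under the two laws. Hence some function $f=b1_{C_i}+b'$, with $b,b'$ rational, satisfies $E_{\theta_j}f<-1$ and $E_{\theta_{j+1}}f>1$. There are countably many such functions. A finite set $\mathcal F$ therefore contains a suitable one for every $j$ with probability at least $1-\gamma/2$. Let $h$ be a common length for its members.

For a suitable $f$, form the walk $V$ from the joined sequence $Z$ at the $j$-th break. The ergodic theorem, applied in both directions, gives
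$$\liminf_{|t|\to\infty}V_t/|t|>1\quad\text{almost surely}.$$
So $V$ has a last minimizer $T$. If $K_0$ exceeds a finite random variable, then $|T|\le K_0$ and $T$ is an $(l,r)$-marker for all $l,r$.

The distribution of this random variable does not depend on $n$ or $\tau$. We may thus fix $K_0$ with total failure probability at most $\gamma/2$. For large $n$, the coordinates involved in an $(R,R)$-marker at $\tau_j+T$ lie in the two true segments adjoining $\tau_j$. There $Y_{\tau_j+t}=Z_t$. □

*Proof of Lemma 2.* Put $u(l,r)=Q(S^f_0(l,r))$, which is nonincreasing in each argument. Define
$$\delta(K)=\int\Big\{P_\theta\Big(\sup_{i\ge K}\Big|\frac{V_i}i-E_\theta f\Big|\ge\frac12\Big)+P_\theta\Big(\sup_{i\ge K}\Big|\frac{-V_{-i}}{i}-E_\theta f\Big|\ge\frac12\Big)\Big\}\,\pi(d\theta).$$
The ergodic theorem and dominated convergence give $\delta(K)\to0$. We claim that, for every $\ell$,
$$\sum_{l+r=\ell,\ \ l,r\ge K}u(l,r)\le\delta(K).\tag{A.1}$$

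By stationarity, the left side equals $\sum_{t=K}^{\ell-K}Q(S^f_t(t,\ell-t))$. These events are disjoint, because each makes $t$ the last minimizer of $V$ on $[0,\ell]$. Since $K\ge2K_0$, each of them implies
$$\frac{V_t-V_0}{t}\le-\frac12,\qquad\frac{V_\ell-V_t}{\ell-t}\ge\frac12.$$
If $E_\theta f\ge0$, the first inequality is a deviation of a forward average from time $0$. If $E_\theta f<0$, the second is a deviation of a backward average from time $\ell$. Both averages have length at least $K$. This proves (A.1).

Use (A.1) with $\ell=R$, with $\ell=R+K$, and with all $\ell\le2R$. By monotonicity,
$$u(R,R)\le\frac{2\delta(K)}R,\qquad\sum_{K\le l<R}u(l,R)\le\delta(K),\qquad\sum_{K\le l,r<R}u(l,r)\le2R\,\delta(K).\tag{A.2}$$
The middle bound also holds with the two arguments exchanged.

Given $\sigma$, let $(\sigma^-,\sigma^+]$ be its segment containing $t$. Put
$$l=\min(R,\,t-\sigma^-),\qquad r=\min(R,\,\sigma^+-t-h).$$
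Then $l,r\ge K$, and $S_t^f(l,r)$ depends only on this segment. Hence $Q_\sigma(S^f_t(R,R))\le u(l,r)$. A value $l<R$ prescribes one point of $\sigma$, and a value $r<R$ prescribes another. The lemma follows from (3.2) and (A.2). □

*Proof of Proposition 1.* There is nothing to prove if $m=0$. Under Assumption 3A,
$$P(\tau\notin\mathcal T_n(\epsilon))\le C\epsilon+o(1),$$
so we may restrict to $\tau\in\mathcal T_n(\epsilon)$. Fix $\gamma$ and take $\mathcal F$, $h$, $K_0$ and $A_\tau$ from Lemma 1. Put $K'=K-K_0-h$, and let $\delta$ be the largest of the sequences of Lemma 2 for $f\in\mathcal F$.

By (3.1), $E_\tau[1_{A_\tau}W(\mathcal C'_K)]$ is at most $Cn^m$ times a sum of terms
$$H(t,f)=\sum_{\sigma:\ D(t,\sigma)\ge K'+h}(c/n)^{|\sigma|}\,Q_\sigma\Big(\bigcap_{j=1}^mS^{f_j}_{t_j}(R,R)\Big).$$
The sum runs over $f\in\mathcal F^m$ and over vectors $t$ with $\max_j|t_j-\tau_j|\le K_0$. The number of terms does not depend on $n$ or $K$.

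If $m=1$, Lemma 2 gives $H(t,f)\le C\delta(K')/n$ for large $n$. The expectation is then at most $C\delta(K')$, uniformly in $\tau$.

For general $m$, sum over all $t\in[R+h,n-R-h]^m$. Two $(R,R)$-markers $s<s'$ for the same function satisfy $s'-s>R$. Otherwise we would have both $V_{s'}>V_s$ and $V_s\ge V_{s'}$. A sequence thus has at most $n/R+1$ such markers.

At least one coordinate $t_j$ is at distance at least $K'+h$ from $\sigma$. Summing first over the other coordinates, we get
$$\sum_tH(t,f)\le\Big(\frac nR+1\Big)^{m-1}\sum_{j=1}^m\sum_{t_j}\ \sum_{\sigma:\ \mathrm{dist}(t_j,\sigma)\ge K'+h}(c/n)^{|\sigma|}Q_\sigma\big(S^{f_j}_{t_j}(R,R)\big).$$
By Lemma 2, this is at most $C\delta(K')$. Each $t$ arises from at most $(2K_0+1)^m$ configurations $\tau$, and $n^m\le C|\mathcal T_n|$. Hence
$$\frac1{|\mathcal T_n|}\sum_{\tau\in\mathcal T_n(\epsilon)}E_\tau\big[1_{A_\tau}W(\mathcal C'_K)\big]\le C\delta(K').$$

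In both cases, Markov's inequality gives
$$\limsup_nP\big(W(\mathcal C'_K)>x,\ \tau\in\mathcal T_n(\epsilon)\big)\le\gamma+C\delta(K')/x,$$
where $C$ does not depend on $K$. Let $K\to\infty$, then $\gamma\to0$, and under Assumption 3A finally $\epsilon\to0$. □

*Proof of Proposition 2.* We prove the result uniformly in $\tau\in\mathcal T_n(\epsilon)$. Fix $0<\gamma<\epsilon$. Divide the time axis into consecutive blocks of length $b=[\gamma n/5]$, ignoring the remainder.

Let $\hat\theta_I$ be the vector of empirical frequencies of the cylinders $C_i$ in block $I$. The entry is zero for a cylinder longer than the block. By the ergodic theorem there is a sequence $r_b\to0$ such that, under every model, $\hat\theta_I$ is within $r_b$ of the generating law with probability tending to one.

The law is almost surely a function of $X_1,X_2,\dots$. Thus $Q_{\xi_j}$ and $\sum_{a\ne\xi_j}w_aQ_a$ are mutually singular on these coordinates. There are therefore sets $H_{b,j}\subset\mathbb X^b$ with
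$$Q_{\xi_j}(H_{b,j})\to1,\qquad\sum_{a\ne\xi_j}w_aQ_a(H_{b,j})\to0.\tag{A.3}$$
Let $B_j$ be the event that all blocks $I,I'$ inside the $j$-th true segment satisfy $Y_I\in H_{b,j}$ and $\varrho(\hat\theta_I,\hat\theta_{I'})\le2r_b$. The number of blocks is bounded, so $B=\bigcap_jB_j$ has probability tending to one.

For large $n$, every $\sigma$ with $D(\tau,\sigma)\le K$ is the disjoint union of a set $\tau+s$, with $\max_j|s_j|\le K$, and a set $\sigma'$ of extra points. Its factor in (3.1) is
$$n^m(c/n)^{|\sigma|}=c^m(c/n)^{|\sigma'|}.$$
These factors sum to at most $e^cc^m(2K+1)^m$. We distinguish three cases.

*Case 1.* Some extra point is within $\gamma n$ of another extra point, of a true break, or of an end of the series. By (3.2), such sets $\sigma'$ have total weight at most $C\gamma$ for large $n$. Their contribution to (3.1) is at most $C_K\gamma$.

*Case 2.* There is an extra point $t$, and Case 1 does not hold. For large $n$, the two fitted segments adjoining $t$ contain blocks $I$ and $I'$, one each, that lie in the same true segment. Hence
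$$\sum_\zeta w_\zeta Q_{\sigma,\zeta}(B)\le\sum_{(a,a')\text{ admissible}}w_aw_{a'}\,(Q_a\otimes Q_{a'})\big(\varrho(\hat\theta_I,\hat\theta_{I'})\le2r_b\big).\tag{A.4}$$
The right side does not depend on $\sigma$. For an admissible pair, independent draws from $\pi_a$ and $\pi_{a'}$ differ almost surely. So (A.4) tends to zero by dominated convergence.

*Case 3.* There is no extra point, and $\zeta_j\ne\xi_j$ for some $j$. The $j$-th fitted segment and the $j$-th true segment share a block. By (A.3), $\sum_{\zeta\ne\xi}w_\zeta Q_{\sigma,\zeta}(B)\to0$ uniformly in $\sigma$.

It follows that $\limsup_nE_\tau[1_BW(\mathcal C''_K)]\le C_K\gamma$, where $C_K$ does not depend on $\gamma$. Apply Markov's inequality and let $\gamma\to0$. □

*Proof of Lemma 3.* Consider a Markov chain on the pairs $(k,i)$ with $1\le i\le|v_k|$. It moves from $(k,i)$ to $(k,i+1)$ until the end of the word. It then jumps to $(k',1)$ with probability proportional to $2^{-k'}/|v_{k'}|$.

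The chain is irreducible and has the stationary distribution $\mu(k,i)=2^{-k}/|v_k|$. Its stationary version is therefore ergodic. Output the $i$-th letter of $v_k$ in state $(k,i)$. □

*Proof of Lemma 4.* i) A one occurs at a given time with probability $1/(N+\eta)$. It is always preceded and followed by at least $N-1$ zeros, and the subsequent gaps are independent. This gives the formula for the probability of a word.

Now cut at $t+1$, where a long gap starts at $t$. The zero that ends the left part is forced, as are the $N-1$ zeros that begin the right part. The cut therefore replaces the factor $\eta$ by $1/(N+\eta)$.

ii) Since $\sum_k1/N_k<\infty$, only finitely many components of $X_t$ are nonzero. A clock is a function of a finite, irreducible, aperiodic Markov chain. So it is mixing, and the same is true of a product of independent clocks.

A finite mixture of clocks is also a function of a stationary finite Markov chain, all of whose states have probability at least some $\mu>0$. Conditioning on the state at time $s$ gives
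$$p(x_1^n)\le p(x_1^s)\,p(x_{s+1}^n)/\mu.$$
Thus the gain of the $i$-th component is always at least some $\mu_i>0$.

For $i>k$ and $n\le M_k$, we have $n/N_i\le4^{-i}$. The zero word then has probability at least $1-4^{-i}$, and its gain is at least
$$(1-s/N_i)\big(1-(n-s)/N_i\big)\ge1-4^{-i}.$$
Gains multiply over independent components. We may therefore take $c_k=\frac12\prod_{i<k}\mu_i$. □

*Proof of Proposition 3.* Let $\Sigma_\ell$ be a centred sum of $\ell$ consecutive values of a given bounded function of finitely many coordinates. Under Assumption 4A, the moment inequality for strongly mixing sequences [24, 12] and its maximal form [20] give, for every $p>2$,
$$\sup_\theta E_\theta\max_{i\le\ell}|\Sigma_i|^p\le C_p\,\ell^{p/2}.\tag{A.5}$$

Take $A_\tau$ from Lemma 1. For a candidate, write $k=|\sigma|+1$, $D=D(\tau,\sigma)$ and $\bar D=1+\min(D,R)$. An $(l,l)$-marker with $l\ge2K_0$ forces two adjacent averages of length $l$ to differ by at least one. By (A.5), whatever laws are assigned to the fitted segments,
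$$A_\tau\text{ has probability at most }C_p\bar D^{-p/2}.\tag{A.6}$$

Suppose that $d_j>0$ and that $I$ is an interval in the $j$-th true segment. Sum $g_j-E_{\theta_j}g_j$ over all its translates contained in $I$. Let $T_j(I)$ be the event that this sum has norm at most $M\sqrt n$. Let $A$ be the intersection of $A_\tau$, of all the events $T_j(I)$, and of the event
$$\prod_jq_{\xi_j}\big(Y_{\tau_{j-1}+1}^{\tau_j}\big)\ge M^{-1}n^{-d/2}\prod_jp_{\theta_j}\big(Y_{\tau_{j-1}+1}^{\tau_j}\big),\qquad d=\sum_jd_j.$$
By Lemma 1, (A.5) and (2.3), the probability of $A$ can be made arbitrarily close to one. For subsets of $A$, (3.1) holds under the fixed true laws with an extra factor $n^{d/2}$.

If $|I|\ge\epsilon n/k$, then (A.5) gives
$$P_\theta(T_j(I))\le C\min\Big\{1,\Big(\frac k{\sqrt n\,\rho_j(\theta)}\Big)^p\Big\}.$$
This bound is trivial for $k\ge\sqrt n$, since $\rho_j$ is bounded. Take $p>2d_j$ and integrate over dyadic shells of $\rho_j$. By (2.2),
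$$\int P_\theta(T_j(I))^{1/2}\,\pi(d\theta)\le C\,(k/\sqrt n)^{d_j}.\tag{A.7}$$
For bounded $k$, the models other than $\xi_j$ contribute only $o(n^{-d_j/2})$ to this integral.

Let $I_j$ be the longest intersection of a fitted segment with the $j$-th true segment, so that $|I_j|\ge\epsilon n/k$. We claim that
$$n^{d/2}\,Q_\sigma(A)\le Ck^{d}\,\bar D^{-m-2}.\tag{A.8}$$
If the $I_j$ lie in different fitted segments, condition on the laws of the fitted segments and apply the Cauchy–Schwarz inequality. This separates $A_\tau$ from the conditionally independent events $T_j(I_j)$, and (A.8) follows from (A.6) and (A.7). If two of the $I_j$ lie in one fitted segment, then $D\ge\epsilon n/k$. In that case (A.6) with $p=2m+4+d$ suffices.

The factor $k^d$ can be absorbed by increasing $c$. By (3.2), for $i<R$ the sets $\sigma$ with $D=i$ have total weight at most $C\{(2i+1)/n\}^m$. Hence
$$E\big[1_AW(\mathcal C'_K)\big]\le C\sum_{i>K}i^{-2}+Cn^mR^{-m-2}\le C/K+o(1).$$
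This gives the conclusion of Proposition 1.

For $\mathcal C''_K$, use the three cases in the proof of Proposition 2. Intersect $A$ with the events $B_j$ for which $d_j=0$; these have probability tending to one. By (A.8), Case 1 contributes at most $C_K\gamma$.

In Cases 2 and 3, $k$ is bounded, and for large $n$ the intervals $I_i$ lie in different fitted segments. Let $j$ index a true segment with an extra point or a wrong model. By (A.7), each other true segment $i$ supplies a factor $O(n^{-d_i/2})$. Segment $j$ supplies a factor $o(n^{-d_j/2})$, from fitted segments not already used:

* If $d_j=0$, this follows from (A.4) or (A.3).
* If $d_j>0$ in Case 2, apply (A.7) to both fitted segments adjoining the extra point, which gives $O(n^{-d_j})$.
* If $d_j>0$ in Case 3, use the statement following (A.7).

After multiplication by $n^{d/2}$, these two cases contribute $o(1)$. Markov's inequality and $\gamma\to0$ complete the proof. □
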